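\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\title{An Elementary Proof of Strong Regularity\\ for Constrained Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dai and Zhang proved that their {\sc Property A} makes the Karush-Kuhn-Tucker (KKT) system of a constrained minimax problem strongly regular, and makes its Kojima mapping a locally Lipschitz homeomorphism. We give a short proof of their whole theorem from linear algebra and calculus. Firstly, nonsingularity of the generalized Jacobian follows from one identity, in which three nonnegative terms add up to zero. Secondly, one formula for difference quotients shows that this nonsingularity, Lipschitz invertibility and strong regularity are equivalent. The proof invokes no inverse or implicit function theorem. It also shows that strict complementarity can be dropped at the lower level if the strong second-order condition holds there.

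\medskip\noindent\textbf{Key words}: constrained minimax optimization, strong regularity, Kojima mapping, generalized Jacobian, strict complementarity.

\medskip\noindent\textbf{AMS subject classification}: 90C30, 90C31, 90C47
\end{abstract}

\section{Introduction}

Consider the minimax problem
\begin{equation}\label{P}
\min_{x\in\Phi}\ \max_{y\in Y(x)} f(x,y)
\end{equation}
with the feasible sets
$$
\Phi=\{x\in\R^n: H(x)=0,\ G(x)\le 0\},\qquad
Y(x)=\{y\in\R^m: h(x,y)=0,\ g(x,y)\le 0\}.
$$
The mappings $H,G,h,g$ have $n_1,n_2,m_1,m_2$ components respectively, and any of them may be absent.

Local minimax points were introduced by Jin {\sl et al.} \cite{JNJ} for unconstrained problems. Dai and Zhang derived optimality conditions for Problem (\ref{P}) in \cite{DZ20} and studied its stability in \cite{DZ}. Their main result \cite[Theorem 4.1]{DZ} is a chain of implications. A set of conditions called {\sc Property A} implies that the generalized Jacobian of the Kojima mapping is nonsingular. This implies that the mapping is a locally Lipschitz homeomorphism, which in turn is equivalent to strong regularity of the KKT system.

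The proof in \cite{DZ}, the only published one we know, reduces a $9\times9$ block matrix by permutations and a Schur complement. It then applies Clarke's inverse function theorem \cite{Clarke}, and it relies on Robinson's theory \cite{Rob80} to pass between the KKT system and its linearization. One could instead eliminate the lower level by the implicit function theorem and apply Robinson's result for nonlinear programs to the value function, but that moves the work into the cited results. The aim of this paper is to prove the whole chain directly.

The proof has two steps. In the first, we split the primal part of a kernel vector as $a+b$, where $a$ is tangent to the active lower level constraints and $b$ moves $y$ only. Multiplying the linearized stationarity equation by $a-b$ then settles both levels at once. In the second, we use the fact that the only nonsmooth function involved is $\max\{t,0\}$, whose difference quotients fill the interval $[0,1]$. This reduces the remaining implications to one-variable arguments.

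Several ingredients come from earlier work. Multiplication by $a-b$ adapts the sign change that makes the operator of a convex-concave function monotone \cite{Rock}. The equivalences in Section 3 are known: see Jongen {\sl et al.} \cite{JKT} and Klatte and Kummer \cite{KK} for nonlinear programs, and Izmailov and Kurennoy \cite{IK} for the corresponding regularity conditions in mixed complementarity problems. Testing Lipschitz invertibility by two-point difference quotients is Kummer's approach \cite{Kummer}. Solving an equation by minimizing its residual is a classical device, also used in \cite{Clarke}. What we add is the identity (\ref{key}) and a short self-contained route through these equivalences.

Section 2 restates the second-order conditions in the form we need. Section 3 proves the equivalences. Section 4 proves the identity and the main theorem, and Section 5 concludes.

{\bf Notation}. We write $t^+=\max\{t,0\}$ and $t^-=\min\{t,0\}$, componentwise for vectors. The symbol $\J$ denotes a Jacobian, $e_i$ a coordinate vector, ${\bf B}(z,\rho)$ a closed Euclidean ball, and $N_{\cK}$ the normal cone to a convex set $\cK$. For a locally Lipschitz mapping $F$, the generalized Jacobian $\partial F(\zeta)$ is the convex hull of all limits of $\J F(\zeta^j)$ along points of differentiability $\zeta^j\to\zeta$. We call $F$ a locally Lipschitz homeomorphism near $\zeta$ if it restricts to a bijection between open neighborhoods of $\zeta$ and $F(\zeta)$ that is Lipschitz in both directions. Statement numbers in \cite{DZ} refer to the arXiv version.

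\section{Second-order Conditions in Primal Form}

Let $\cL=f+\mu^Th-\lambda^Tg$. We fix a KKT point $z^*=(x^*,u^*,v^*,y^*,\mu^*,\lambda^*)$ of Problem (\ref{P}), that is, a solution of
\begin{equation}\label{KKT}
\begin{array}{lll}
\nabla_x\cL+\J H^Tu+\J G^Tv=0,\quad & H=0,\quad & 0\le v\perp G\le0,\\[3pt]
\nabla_y\cL=0, & h=0, & 0\le\lambda\perp g\le0.
\end{array}
\end{equation}
We assume that the data are twice differentiable near $(x^*,y^*)$ and that their second derivatives are continuous at that point. Derivatives written without an argument are evaluated at $z^*$, except in the definitions of mappings. Define the index sets
$$
\begin{array}{ll}
\beta=\{i:G_i(x^*)=0\},& \beta_+=\{i\in\beta:v_i^*>0\},\\[3pt]
\alpha=\{i:g_i(x^*,y^*)=0\},\qquad & \alpha_+=\{i\in\alpha:\lambda_i^*>0\}
\end{array}
$$
and the subspaces
$$
T_x=\ker\J H\cap\ker\J G_{\beta_+},\qquad T_y=\ker\J_yh\cap\ker\J_yg_{\alpha_+}.
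$$
Let $W$ be the Hessian of $\cL+u^TH+v^TG$ with respect to $(x,y)$, with blocks $W_{xx},W_{xy},W_{yx},W_{yy}$, and put
$$
R=[R_x\ \ R_y]=\begin{bmatrix}\J_xh&\J_yh\\-\J_xg_\alpha&-\J_yg_\alpha\end{bmatrix},\qquad
K_\alpha=\begin{bmatrix}W_{yy}&R_y^T\\R_y&0\end{bmatrix},\qquad
N_\alpha=\begin{bmatrix}W_{yx}\\R_x\end{bmatrix}.
$$

\begin{definition}[Dai and Zhang \cite{DZ}]
The KKT point $z^*$ has {\sc Property A} if the following hold.
\begin{itemize}
\item[{\rm(A1)}] The rows of $\J H$ and $\J G_\beta$ together are linearly independent, and so are the rows of $R_y$.
\item[{\rm(A2)}] $\alpha=\alpha_+$, and $W_{yy}$ is negative definite on $T_y$.
\item[{\rm(A3)}] $\Psi=W_{xx}-N_\alpha^TK_\alpha^{-1}N_\alpha$ is positive definite on the affine hull of
$$
\cC(x^*)=\{d:\J Hd=0,\ \J G_\beta d\le0,\ \nabla_x\cL^Td\le0\}.
$$
\end{itemize}
\end{definition}

The second half of (A1) and (A2) are the Jacobian uniqueness conditions of the lower level problem. They make $K_\alpha$ nonsingular: if $K_\alpha(d,\nu)=0$, then $d\in T_y$ and $d^TW_{yy}d=-\nu^TR_yd=0$, so $d=0$ and then $\nu=0$. The supremum over upper level multipliers in \cite[Definition 4.2]{DZ} does not appear here, because (A1) makes these multipliers unique.

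We shall use only the following weaker property. Second-order conditions of a form similar to (B3) appear in Ma and Ye \cite{MY}.

\begin{definition}
The KKT point $z^*$ has {\sc Property B} if {\rm(A1)} and the following hold.
\begin{itemize}
\item[{\rm(B2)}] $W_{yy}$ is negative definite on $T_y$.
\item[{\rm(B3)}] Every nonzero $d_x\in T_x$ extends to a vector $a=(d_x,d_y)$ with $Ra=0$ and $a^TWa>0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{AB}
{\sc Property A} implies {\sc Property B}.
\end{lemma}
\begin{proof}
Only (B3) needs proof. If $\J Hd=0$, then (\ref{KKT}) gives $\nabla_x\cL^Td=-v^{*T}\J Gd$. Hence
$$
\cC(x^*)=\{d\in T_x:\J G_{\beta\setminus\beta_+}d\le0\}.
$$
By (A1), some $d\in T_x$ makes all these inequalities strict, so the affine hull of $\cC(x^*)$ is $T_x$. For a nonzero $d_x\in T_x$, put $(d_y,\nu)=-K_\alpha^{-1}N_\alpha d_x$ and $a=(d_x,d_y)$. Then $Ra=0$ and $Wa+R^T\nu=(\Psi d_x,0)$. Therefore $a^TWa=d_x^T\Psi d_x>0$.
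\end{proof}

\section{Strong Regularity via Difference Quotients}

The minimax structure plays no part in this section. Let $\cK\subset\R^k$ be a product of copies of $\R$ and $\R_+$, and let $z^*$ solve
\begin{equation}\label{GE}
0\in\cH(z)+N_{\cK}(z).
\end{equation}
Assume that $\cH$ is differentiable near $z^*$ and that $\J\cH$ is continuous at $z^*$. Put
$$
M=\J\cH(z^*),\qquad \widehat{\cH}(z)=\cH(z^*)+M(z-z^*).
$$

\begin{definition}[Robinson \cite{Rob80}]\label{SR}
The solution $z^*$ is strongly regular if, for some $\delta,\varepsilon>0$, the inclusion
\begin{equation}\label{LGE}
\eta\in\widehat{\cH}(z)+N_{\cK}(z)
\end{equation}
has exactly one solution in ${\bf B}(z^*,\varepsilon)$ for each $\eta\in{\bf B}(0,\delta)$, and this solution is a Lipschitz function of $\eta$.
\end{definition}

Let $\Pi$ be the projection onto $\cK$, so that
\begin{equation}\label{proj}
\zeta-z\in N_{\cK}(z)\iff z=\Pi\zeta.
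\end{equation}
The normal mapping \cite{Rob92} of $\cH$ is
$$
E(\zeta)=\cH(\Pi\zeta)+\zeta-\Pi\zeta.
$$
By (\ref{proj}), the point $\zeta^*=z^*-\cH(z^*)$ satisfies $\Pi\zeta^*=z^*$ and $E(\zeta^*)=0$.

We have $(\Pi\zeta)_i=\pi_i(\zeta_i)$, where $\pi_i(t)$ is either $t$ or $t^+$. Call $i$ a {\em kink} if $\pi_i(t)=t^+$ and $\zeta_i^*=0$. For every other index, $\pi_i$ is linear near $\zeta^*_i$. Let $\cD$ be the compact box of diagonal matrices $D$ with $D_{ii}\in[0,1]$ at the kinks and $D_{ii}=\pi_i'(\zeta_i^*)$ elsewhere. For $D\in\cD$, define
$$
V_D(\zeta)=\J\cH(\Pi\zeta)D+I-D,\qquad V_D=V_D(\zeta^*)=MD+I-D.
$$
Note that $V_D(\zeta)\to V_D$ as $\zeta\to\zeta^*$, uniformly in $D$.

\begin{lemma}\label{calc}
Let $\zeta$ and $\zeta'$ be close to $\zeta^*$.
\begin{itemize}
\item[{\rm(1)}] There is $D\in\cD$ with $\Pi\zeta-\Pi\zeta'=D(\zeta-\zeta')$. For any such $D$,
\begin{equation}\label{sec}
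E(\zeta)-E(\zeta')=V_D(\zeta-\zeta')+o(\|\zeta-\zeta'\|)\qquad\mbox{as }\zeta,\zeta'\to\zeta^*.
\end{equation}
In particular, $E$ is Lipschitz near $\zeta^*$.
\item[{\rm(2)}] There are $D',D''\in\cD$ such that the left and right partial derivatives of $E$ at $\zeta$ are the columns of $V_{D'}(\zeta)$ and $V_{D''}(\zeta)$, respectively.
\item[{\rm(3)}] $\partial E(\zeta^*)=\{V_D:D\in\cD\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) The difference quotients of $t^+$ lie in $[0,1]$, which gives $D$. The remainder in (\ref{sec}) is $\cH(\Pi\zeta)-\cH(\Pi\zeta')-M(\Pi\zeta-\Pi\zeta')$. It is $o(\|\zeta-\zeta'\|)$ by the mean value inequality.

(2) Take for $D'_{ii}$ and $D''_{ii}$ the left and right derivatives of $\pi_i$ at $\zeta_i$.

(3) The set $\{V_D:D\in\cD\}$ is compact and convex, so it contains $\partial E(\zeta^*)$ by (2). Conversely, each vertex $D$ of $\cD$ is the Jacobian of $\Pi$ at points arbitrarily close to $\zeta^*$: move each kink coordinate to the appropriate side of $0$. Thus $V_D\in\partial E(\zeta^*)$ for the vertices, and hence for all $D\in\cD$, since $D\mapsto V_D$ is affine.
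\end{proof}

\begin{proposition}\label{equiv}
The following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] $V_D$ is nonsingular for every $D\in\cD$.
\item[{\rm(ii)}] $E$ is a locally Lipschitz homeomorphism near $\zeta^*$.
\item[{\rm(iii)}] $z^*$ is a strongly regular solution of {\rm(\ref{GE})}.
\end{itemize}
\end{proposition}
\begin{proof}
(i) $\Rightarrow$ (ii). By compactness, there is $c>0$ with $\|V_Dd\|\ge2c\|d\|$ for all $D\in\cD$ and all $d$. Hence, on a small ball $U={\bf B}(\zeta^*,\rho)$, all the matrices $V_D(\zeta)$ are nonsingular, and (\ref{sec}) gives
\begin{equation}\label{low}
\|E(\zeta)-E(\zeta')\|\ge c\|\zeta-\zeta'\|.
\end{equation}
It remains to solve $E(\zeta)=\eta$ in the interior of $U$ whenever $\|\eta\|<c\rho/2$. Let $\zeta$ minimize $\|E(\cdot)-\eta\|^2$ over $U$, and put $r=E(\zeta)-\eta$. On the boundary of $U$, (\ref{low}) yields
$$
\|E(\cdot)-\eta\|\ge c\rho-\|\eta\|>\|\eta\|=\|E(\zeta^*)-\eta\|,
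$$
so $\zeta$ is an interior point. Taking one-sided partial derivatives at this minimizer, we obtain
$$
r^TV_{D'}(\zeta)e_i\le0\le r^TV_{D''}(\zeta)e_i\qquad\mbox{for every }i.
$$
The column $V_D(\zeta)e_i$ is an affine function of the single entry $D_{ii}$. We can therefore choose each $D_{ii}$ between $D'_{ii}$ and $D''_{ii}$ so that $r^TV_D(\zeta)=0$. This $D$ lies in $\cD$, so $r=0$.

(ii) $\Rightarrow$ (i). Suppose that $V_Dd=0$. For small $t>0$, put
$$
\zeta=\zeta^*+t\big(Dd^++(I-D)d^-\big),\qquad\zeta'=\zeta-td.
$$
At a kink $i$ with $D_{ii}=\theta$, the pair $(\zeta_i,\zeta_i')$ equals $td_i(\theta,\theta-1)$ if $d_i\ge0$, and $td_i(1-\theta,-\theta)$ if $d_i<0$. In both cases $\pi_i(\zeta_i)-\pi_i(\zeta_i')=tD_{ii}d_i$. The same equation holds at the other indices by linearity. Thus (\ref{sec}) applies with this $D$ and gives $E(\zeta)-E(\zeta')=o(t)$. Since the inverse of $E$ is Lipschitz, $td=o(t)$, and so $d=0$.

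(i) $\Leftrightarrow$ (iii). The normal mapping $\widehat E$ of $\widehat{\cH}$ has the same point $\zeta^*$ and the same matrices $V_D$ as $E$. Apply the equivalence just proved to $\widehat E$. It shows that (i) holds if and only if the equation $\widehat E(\zeta)=\eta$ has, for small $\eta$, a unique solution near $\zeta^*$, depending on $\eta$ in a Lipschitz way. By (\ref{proj}), the substitutions
$$
z=\Pi\zeta,\qquad \zeta=z+\eta-\widehat{\cH}(z)
$$
are mutually inverse bijections between the solutions of this equation and those of (\ref{LGE}). They are Lipschitz in all their variables and match $\zeta^*$ with $z^*$ at $\eta=0$. Hence they carry existence, local uniqueness and Lipschitz dependence in both directions.
\end{proof}

\section{Strong Regularity of the KKT System}

We return to Problem (\ref{P}). With $z=(x,u,v,y,\mu,\lambda)$, the system (\ref{KKT}) is the generalized equation (\ref{GE}) for
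$$
\begin{array}{rcl}
\cK&=&\R^n\times\R^{n_1}\times\R_+^{n_2}\times\R^m\times\R^{m_1}\times\R_+^{m_2},\\[4pt]
\cH(z)&=&\big(\nabla_x\cL+\J H^Tu+\J G^Tv,\ H,\ -G,\ \nabla_y\cL,\ h,\ -g\big).
\end{array}
$$
Here $\zeta^*=(x^*,u^*,w^*,y^*,\mu^*,\xi^*)$, where $w^*=v^*+G(x^*)$ and $\xi^*=\lambda^*+g(x^*,y^*)$. The Kojima mapping \cite{Kojima,DZ} is
$$
F(x,u,w,y,\mu,\xi)=\begin{bmatrix}
\nabla_x\cL(x,y,\mu,\xi^+)+\J H(x)^Tu+\J G(x)^Tw^+\\
H(x)\\
G(x)-w^-\\
\nabla_y\cL(x,y,\mu,\xi^+)\\
h(x,y)\\
-g(x,y)+\xi^-
\end{bmatrix}.
$$
It is the normal mapping $E$ with the sign of the third block reversed.

\begin{lemma}\label{ker}
If $z^*$ has {\sc Property B}, then $V_D$ is nonsingular for every $D\in\cD$.
\end{lemma}
\begin{proof}
Let $V_Dd=0$. Put $p=Dd$ and $q=(I-D)d$, and divide both into blocks in the same way as $z$. Then
$$
Mp+q=0,\qquad p^Tq=\sum_iD_{ii}(1-D_{ii})d_i^2\ge0.
$$
By the definition of $\cD$, only the blocks $q_v$ and $q_\lambda$ of $q$ can be nonzero, and they vanish on $\beta_+$ and $\alpha_+$, respectively. Likewise, $p_v$ and $p_\lambda$ vanish outside $\beta$ and $\alpha$, respectively. With $s=(p_x,p_y)$, the equation $Mp+q=0$ reads
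\begin{gather}
Ws+\begin{bmatrix}\J H^Tp_u+\J G^Tp_v\\0\end{bmatrix}+\J h^Tp_\mu-\J g^Tp_\lambda=0,\label{stat}\\
\J Hp_x=0,\qquad\J Gp_x=q_v,\qquad\J h\,s=0,\qquad\J g\,s=q_\lambda.\label{feas}
\end{gather}
In particular, $p_x\in T_x$. Let $a$ be an extension of $p_x$ as in (B3), with $a=0$ if $p_x=0$, and write $s=a+b$ with $b=(0,b_y)$. Since $Ra=0$, (\ref{feas}) gives $\J h\,b=0$ and $\J g_\alpha b=(q_\lambda)_\alpha$. Hence $b_y\in T_y$.

The vector $a-b$ has $x$-part $p_x$ and satisfies $\J h\,(a-b)=0$ and $\J g_\alpha(a-b)=-(q_\lambda)_\alpha$. Multiplying (\ref{stat}) by $(a-b)^T$ and using the symmetry of $W$, we obtain
\begin{equation}\label{key}
a^TWa+\big(-b_y^TW_{yy}b_y\big)+p^Tq=0.
\end{equation}
All three terms are nonnegative, so all vanish. By (B3) and (B2), $a=0$ and $b=0$. Thus $s=0$, and $q=0$ by (\ref{feas}). By (A1), the $y$-part of (\ref{stat}) now gives $(p_\mu,p_\lambda)=0$, and then its $x$-part gives $(p_u,p_v)=0$. Therefore $d=p+q=0$.
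\end{proof}

The main theorem follows. The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Leftrightarrow$ (d) are Theorem 4.1 of \cite{DZ}.

\begin{theorem}\label{main}
Let $z^*$ be a KKT point of Problem {\rm(\ref{P})}. Suppose that $f,h,g,H,G$ are twice differentiable near $(x^*,y^*)$, with second derivatives continuous at that point. Consider the following statements.
\begin{itemize}
\item[{\rm(a)}] $z^*$ has {\sc Property A}.
\item[{\rm(a$'$)}] $z^*$ has {\sc Property B}.
\item[{\rm(b)}] Every matrix in $\partial F(\zeta^*)$ is nonsingular.
\item[{\rm(c)}] The Kojima mapping $F$ is a locally Lipschitz homeomorphism near $\zeta^*$.
\item[{\rm(d)}] $z^*$ is a strongly regular solution of {\rm(\ref{GE})}.
\end{itemize}
Then {\rm(a) $\Rightarrow$ (a$'$) $\Rightarrow$ (b) $\Leftrightarrow$ (c) $\Leftrightarrow$ (d)}.
\end{theorem}
\begin{proof}
Reversing the sign of a block affects neither (b) nor (c), so we may replace $F$ by $E$. By Lemma \ref{calc}(3), statements (b), (c) and (d) are then the three statements of Proposition \ref{equiv}. The first two implications are Lemmas \ref{AB} and \ref{ker}.
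\end{proof}

The other stability result of Dai and Zhang \cite[Theorem 3.1]{DZ} concerns their Jacobian uniqueness condition for Problem (\ref{P}), which is {\sc Property A} together with $\beta=\beta_+$. As in their paper, it follows from nonsingularity by the classical implicit function theorem.

\begin{corollary}
Let the data be $\cC^2$ jointly in $(x,y)$ and a parameter $\vartheta$. Suppose that, for $\vartheta=\vartheta_0$, the KKT point $z^*$ has {\sc Property A} and $\beta=\beta_+$. Then for $\vartheta$ near $\vartheta_0$ there is a $\cC^1$ family of KKT points $z(\vartheta)$ satisfying the same conditions, with $z(\vartheta_0)=z^*$.
\end{corollary}
\begin{proof}
There are no kinks, so $\Pi$ is linear near $\zeta^*$ and $F$ is $\cC^1$ near $(\zeta^*,\vartheta_0)$. By Theorem \ref{main}(b) and the implicit function theorem, $F$ has a $\cC^1$ family of zeros $\zeta(\vartheta)$ through $\zeta^*$. Put $z(\vartheta)=\Pi\zeta(\vartheta)$. The components of $w(\vartheta)$ and $\xi(\vartheta)$ keep their strict signs, so the sets $\beta=\beta_+$ and $\alpha=\alpha_+$ do not change. Condition (A1) persists by continuity. Thus $T_x$ and $T_y$ are kernels of continuous matrices of full row rank, and their orthogonal projectors are continuous in $\vartheta$. Since $W$ and $\Psi$ are also continuous, $W_{yy}$ stays negative definite on $T_y$ and $\Psi$ stays positive definite on $T_x$.
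\end{proof}

\begin{remark}\rm
We have corrected some misprints in the statements in the arXiv version of \cite{DZ}. The sign condition is $\lambda\ge0$, as in Definition 2.1 there, and the linearization (\ref{LGE}) contains the term $\cH(z^*)$, as in \cite{Rob80}. Two further points need a comment.

(1) The last block of $N_\alpha$ is displayed there as $+\J_xg_\alpha$, whereas the proofs use $-\J_xg_\alpha$, as we do. The minus sign is necessary. For $f=(y-x)(1-2x-y)$ and $g=y-x$, the points $(x,y,\lambda)=(t,t,1-3t)$ with small $t$ are all KKT points, so $(0,0,1)$ is not strongly regular. Here (A1) and (A2) hold and $\Psi=0$, but the plus sign would give $\Psi=4$.

(2) Theorem 4.1 there calls $f,h,g$ twice differentiable, while the preceding sections assume continuous second derivatives. Continuity cannot simply be omitted. The unconstrained problem with $f=x^2/2+\int_0^y(2t^2\sin(1/t)-t)\,dt$ satisfies (A1)--(A3) at the origin, but $\nabla f$ is not injective on any neighborhood of the origin.
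\end{remark}

\section{Concluding Remarks}

We have derived the strong regularity theorem of Dai and Zhang from the identity (\ref{key}) and the difference formula (\ref{sec}). The same argument gives the converse implication (c) $\Rightarrow$ (b).

Dai and Zhang ask in \cite[Section 5]{DZ} whether Jacobian uniqueness at the lower level can be weakened. For strong regularity, Theorem \ref{main} shows that it can, since {\sc Property B} requires strict complementarity at neither level. For example, take $f=\kappa x^2-y^2$ and $g=y-x$ at the origin, where $\lambda^*=0$. If $\kappa>1$, then {\sc Property B} holds with $a=(d_x,d_x)$. Yet {\sc Property A} fails, and the value function $\kappa x^2-(x^-)^2$ is not twice differentiable at $0$. If $\kappa=1$, the points $(x,y,\lambda)=(-t,-t,2t)$ with $t\ge0$ are all KKT points, so strong regularity fails. Thus in (B3) it is not enough for $a$ to be tangent only to the inequality constraints with positive multipliers.

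The proof of Proposition \ref{equiv} depends on the projection acting one coordinate at a time. It does not cover semidefinite or second-order cone constraints.

\end{document}
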